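\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3.9cm,right=3.9cm,top=3cm,bottom=3cm]{geometry}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\area}{\mathrm{a}}
\newcommand{\Leb}{\mathcal{L}^n}
\newcommand{\ERel}{E^{\mathrm{rel}}}
\newcommand{\DRel}{D^{\mathrm{rel}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{A Direct Proof of the A Posteriori Estimate\\ for the Binary Mumford-Shah Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berkels, Effland and Rumpf bounded the area on which a thresholded approximation disagrees with a minimizer of the binary Mumford-Shah model by a computable quantity involving a duality gap. This paper gives a short proof of their estimate, with the same constant and for every minimizer. The setting is a bounded Lipschitz domain, a square integrable image and two fixed, distinct intensity values. We add a multiple of the binary minimizer to the approximation and remove a slab of levels from the sum. The coarea formula shows that this lowers the relaxed energy by an amount that controls the mismatch, and weak duality bounds the decrease. The argument uses no minimizer of the relaxed problem, no thresholding theorem and no comparison principle.
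\end{abstract}

\section{Introduction}\label{sec:intro}
Among the segmentation models that go back to Mumford and Shah \cite{MuSh89}, the two-phase model popularized by Chan and Vese \cite{ChVe01} is the most elementary. Given an image $u_0\in L^2(\Omega)$ on a bounded Lipschitz domain $\Omega\subset\R^n$, a weight $\nu>0$ and fixed intensities $c_1\neq c_2$, one minimizes
\begin{equation}\label{eq:binary}
E[\chi]=\int_\Omega\theta_1\chi+\theta_2(1-\chi)\dx+|\D\chi|(\Omega)\,,\qquad
\theta_i=\tfrac1\nu(c_i-u_0)^2\,,
\end{equation}
over $\chi\in BV(\Omega,\{0,1\})$. Chan, Esedo\=glu and Nikolova \cite{ChEsNi06} used the coarea formula to reduce this problem to a convex one. Chambolle \cite{Ch05} and Chambolle and Darbon \cite{ChDa09} related binary problems of this type to the level sets of minimizers of strictly convex functionals. Berkels \cite{Be09} proposed an unconstrained quadratic relaxation $\ERel$, whose minimizer $u$ yields a minimizer of $E$ when thresholded at $\frac12$. Repin \cite{Re00} developed error estimates for uniformly convex problems in terms of the duality gap, and Bartels \cite{Ba15} applied them to total variation minimization.

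Berkels, Effland and Rumpf \cite[Theorem 5.1]{BeEfRu17} combined these results to obtain a computable bound for the area of the wrongly segmented region. Their proof has three stages. First, the thresholding theorem for $u$ is derived from a family of binary problems, the comparison lemma of Alter, Caselles and Chambolle \cite{AlCaCh05} and a limit in the level parameter. Second, uniform convexity and duality give an $L^2$-estimate for the distance between $u$ and an approximation $v$. Third, Chebyshev's inequality turns this into an area estimate. Together with Verh\"ulsdonk, the same authors \cite{BeEfRuVe26} recently extended the passage from a relaxed $L^2$-estimate to an $L^1$-estimate to nonconvex problems treated by calibration.

Parts of this proof can be shortened with known tools. The $L^2$-estimate follows from a primal-dual gap identity, see Bartels and Kaltenbach \cite{BaKa23}. Thresholding can be approached through the level set description of subgradients of the total variation, see Chambolle, Duval, Peyr\'e and Poon \cite[Proposition 3]{ChDuPePo17}. For submodular functions on a finite set, Zhang et al.\ \cite{ZhHoMa18} localize all minimizers by combining a gap estimate with the corresponding thresholding theorem (cf.\ Bach \cite{Ba13}). Each of these routes passes through the exact relaxed solution, which has to be constructed and then related both to the binary minimizer and to the approximation.

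The purpose of this paper is to prove the estimate of \cite{BeEfRu17} without this intermediate object. From a binary minimizer $\chi$ and the approximation $v$ we build one explicit competitor, whose relaxed energy is smaller than that of $v$ by an amount that controls the mismatch (see Section~\ref{sec:competitor}). Completing a square shows that no competitor has energy below the dual bound (see Section~\ref{sec:dual}). Adding the two inequalities proves the theorem (see Section~\ref{sec:estimate}).

The estimate and the functionals in it are those of \cite{BeEfRu17}, and the dual bound is standard. The contribution is the competitor, which we have not seen used for this purpose. It adapts two familiar ideas. One is to compare a binary minimizer with each level set of a function, as in \cite{ChEsNi06}. The other is to slice the sum of two characteristic functions, which is the classical way to deduce submodularity from convexity (cf.\ Lov\'asz \cite{Lo83} and Chambolle, Giacomini and Lussardi \cite{ChGiLu10}). Here, one of the two summands is a general $BV$ function.

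\section{A Competitor for the Relaxed Functional}\label{sec:competitor}
The assumptions stated with \eqref{eq:binary} hold throughout. We write $\chi_A$ for the characteristic function of a set $A$, $[z>t]$ for $\{x\in\Omega:z(x)>t\}$, and $\Leb$ for the Lebesgue measure. Of the data we use only that $0\le\theta_1,\theta_2\in L^1(\Omega)$ and that
\begin{equation}\label{eq:weight}
w:=\theta_1+\theta_2\ \ge\ w_0:=\frac{(c_1-c_2)^2}{2\nu}>0\,,
\end{equation}
which follows from $a^2+b^2\ge\frac12(a-b)^2$. In particular, everything below remains valid if a common positive constant is added to $\theta_1$ and $\theta_2$, as is allowed in \cite{BeEfRu17}. Recall the coarea formula \cite[Theorem 3.40]{AmFuPa00}: for $z\in L^1(\Omega)$,
\[
|\D z|(\Omega)=\int_\R|\D\chi_{[z>t]}|(\Omega)\dt\,,
\]
and both sides are finite if and only if $z\in BV(\Omega)$.

The relaxed functional is defined for $v\in L^2(\Omega)$ by
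\[
\ERel[v]=\int_\Omega v^2\theta_1+(1-v)^2\theta_2\dx+|\D v|(\Omega)\ \in[0,\infty]\,.
\]
Since $\theta_1,\theta_2\in L^1(\Omega)$, it is finite exactly when $v-\frac12$ lies in the vector space $X=\{s\in BV(\Omega):ws^2\in L^1(\Omega)\}$. This space is contained in $L^2(\Omega)$ and contains all bounded $BV$ functions. On $X$ we consider
\[
J[s]=\int_\Omega(\theta_1-\theta_2)s\dx+|\D s|(\Omega)\,,
\]
which is finite, subadditive and positively one-homogeneous. Expanding the squares, we find for $s\in X$ and $\chi\in BV(\Omega,\{0,1\})$ that
\begin{equation}\label{eq:split}
\ERel[\tfrac12+s]=J[s]+\int_\Omega w\,(s^2+\tfrac14)\dx\,,\qquad
E[\chi]=J[\chi]+\int_\Omega\theta_2\dx\,.
\end{equation}
Thus, $E$ and $J$ have the same minimizers in $BV(\Omega,\{0,1\})$.

\begin{proposition}[Energy decrease on the mismatch set]\label{prop:competitor}
Let $\chi$ minimize $E$ in $BV(\Omega,\{0,1\})$, let $v\in L^2(\Omega)$ satisfy $\ERel[v]<\infty$, and set $M=[\chi\neq\chi_{[v>\frac12]}]$. For every $\eta>0$ there is a function $\tilde v\in BV(\Omega)\cap L^2(\Omega)$ such that
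\begin{equation}\label{eq:decrease}
\int_M w\min\{(v-\tfrac12)^2,\eta^2\}\dx\le\ERel[v]-\ERel[\tilde v]\,.
\end{equation}
\end{proposition}

\begin{proof}
Put $s=v-\frac12$ and $g=s+\eta\chi$. We remove the levels between $0$ and $\eta$ from $g$, that is, we set
\[
\tilde s=g-\int_0^\eta\chi_{[g>t]}\dt=
\begin{cases}
g&\text{where }g\le0\,,\\
0&\text{where }0\le g\le\eta\,,\\
g-\eta&\text{where }g\ge\eta\,.
\end{cases}
\]
The set $[\tilde s>t]$ equals $[g>t]$ for $t<0$ and $[g>t+\eta]$ for $t\ge0$. Hence, the coarea formula gives
\[
|\D\tilde s|(\Omega)=|\D g|(\Omega)-\int_0^\eta|\D\chi_{[g>t]}|(\Omega)\dt\,.
\]
As $\tilde s-s$ is bounded, it follows that $\tilde s\in X$. By Fubini's theorem, the linear part of $J$ splits in the same way as the total variation. For a.e.\ $t$ the function $\chi_{[g>t]}$ belongs to $BV(\Omega,\{0,1\})$, so that $J[\chi_{[g>t]}]\ge J[\chi]$. Together with the subadditivity and homogeneity of $J$, this yields
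\begin{equation}\label{eq:key}
J[\tilde s]=J[g]-\int_0^\eta J[\chi_{[g>t]}]\dt\le\big(J[s]+\eta J[\chi]\big)-\eta J[\chi]=J[s]\,.
\end{equation}

Next, we read off the values of $\tilde s$ from its definition:
\[
\begin{array}{c|cc}
&s\le0&s>0\\ \hline
\chi=0&s&\max\{s-\eta,0\}\\
\chi=1&\min\{s+\eta,0\}&s
\end{array}
\]
The off-diagonal cases make up $M$. Therefore, $\tilde s=s$ outside $M$. On $M$ we have $|s|=|\tilde s|+\min\{|s|,\eta\}$ and thus $s^2-\tilde s^2\ge\min\{s^2,\eta^2\}$. For $\tilde v=\frac12+\tilde s$, \eqref{eq:split} and \eqref{eq:key} now imply
\[
\ERel[v]-\ERel[\tilde v]\ge\int_\Omega w\,(s^2-\tilde s^2)\dx\ge\int_M w\min\{s^2,\eta^2\}\dx\,.\qedhere
\]
\end{proof}

\section{A Dual Lower Bound for the Relaxed Functional}\label{sec:dual}
In this section, we verify the standard weak duality inequality (cf.\ \cite{Re00,Ba15}), so that the proof is complete. The space $H_N(\dv,\Omega)$ consists of all $q\in L^2(\Omega,\R^n)$ with $\dv q\in L^2(\Omega)$ and vanishing normal trace. The last condition means that $\int_\Omega z\dv q\dx=-\int_\Omega q\cdot\nabla z\dx$ for all $z\in H^1(\Omega)$. For such $q$, the predual functional of \cite{BeEfRu17} is
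\[
\DRel[q]=\int_\Omega\frac{\frac14(\dv q)^2+\theta_2\dv q-\theta_1\theta_2}{w}\dx
\qquad\text{if }|q|\le1\text{ a.e.},
\]
and $\DRel[q]=+\infty$ otherwise. The integral is finite because $w\ge w_0$ and $0\le\theta_2\le w$.

\begin{proposition}[Weak duality]\label{prop:dual}
For all $z\in BV(\Omega)\cap L^2(\Omega)$ and $q\in H_N(\dv,\Omega)$ we have $\ERel[z]+\DRel[q]\ge0$.
\end{proposition}

\begin{proof}
We may assume that $|q|\le1$. With $d=\dv q$, completing the square gives
\[
z^2\theta_1+(1-z)^2\theta_2+\frac{\frac14d^2+\theta_2d-\theta_1\theta_2}{w}
=\frac{(wz-\theta_2-\frac12d)^2}{w}+zd\ \ge\ zd\,.
\]
It remains to check that $-\int_\Omega z\dv q\dx\le|\D z|(\Omega)$. There are $z_k\in C^\infty(\overline\Omega)$ with $z_k\to z$ in $L^1(\Omega)$ and $\int_\Omega|\nabla z_k|\dx\to|\D z|(\Omega)$, by \cite[Theorem 3.9]{AmFuPa00} and the density of $C^\infty(\overline\Omega)$ in $W^{1,1}(\Omega)$ on Lipschitz domains. If $T_m$ denotes truncation to $[-m,m]$, then
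\[
-\int_\Omega T_m(z_k)\dv q\dx=\int_\Omega q\cdot\nabla T_m(z_k)\dx\le\int_\Omega|\nabla z_k|\dx\,.
\]
We let first $k\to\infty$ and then $m\to\infty$. Since $T_m(z_k)\to T_m(z)$ and $T_m(z)\to z$ in $L^2(\Omega)$, the claim follows.
\end{proof}

\section{The A Posteriori Estimate for the Binary Model}\label{sec:estimate}
The estimator of \cite{BeEfRu17} is composed of the area of the band $\mathcal S_\eta=[\,|v-\frac12|\le\eta\,]$ and the rescaled duality gap,
\[
\area[v,\eta]=\Leb(\mathcal S_\eta)\,,\qquad
\err_u^2[v,q]=\frac{2\nu}{(c_1-c_2)^2}\left(\ERel[v]+\DRel[q]\right).
\]
The subscript $u$ is kept only to match the notation used there.

\begin{theorem}[{Area mismatch estimate, \cite[Theorem 5.1]{BeEfRu17}}]\label{thm:main}
Let $\Omega$ be a bounded Lipschitz domain, $u_0\in L^2(\Omega)$, $\nu>0$ and $c_1\neq c_2$. Let $\chi$ be any minimizer of \eqref{eq:binary} in $BV(\Omega,\{0,1\})$. Then every $v\in L^2(\Omega)$ and every $q\in H_N(\dv,\Omega)$ satisfy
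\begin{equation}\label{eq:main}
\big\|\chi-\chi_{[v>\frac12]}\big\|_{L^1(\Omega)}\le
\inf_{\eta\in(0,\frac12)}\left(\area[v,\eta]+\frac1{\eta^2}\err_u^2[v,q]\right).
\end{equation}
\end{theorem}

\begin{proof}
If $\ERel[v]=\infty$, there is nothing to prove. Otherwise, fix $\eta$ and take $M$ and $\tilde v$ from Proposition~\ref{prop:competitor}. On $M\setminus\mathcal S_\eta$ the integrand in \eqref{eq:decrease} is at least $w_0\eta^2$. Applying Proposition~\ref{prop:dual} to $\tilde v$, we obtain
\[
w_0\eta^2\,\Leb(M\setminus\mathcal S_\eta)\le\ERel[v]-\ERel[\tilde v]\le\ERel[v]+\DRel[q]=w_0\,\err_u^2[v,q]\,.
\]
The left-hand side of \eqref{eq:main} equals $\Leb(M)$, which is at most $\area[v,\eta]+\Leb(M\setminus\mathcal S_\eta)$.
\end{proof}

We add two observations, which are not needed for the proof. First, Proposition~\ref{prop:competitor} holds for all $\eta>0$. Combining it with Proposition~\ref{prop:dual} and letting $\eta\to\infty$, we get by monotone convergence
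\[
\int_M(\theta_1+\theta_2)(v-\tfrac12)^2\dx\le\ERel[v]+\DRel[q]\,.
\]
If $v=u$ minimizes $\ERel$, then the right-hand side of \eqref{eq:decrease} is nonpositive, so that $u=\frac12$ a.e.\ on $M$. This recovers the known inclusions
\begin{equation}\label{eq:sandwich}
[u>\tfrac12]\subseteq[\chi=1]\subseteq[u\ge\tfrac12]
\end{equation}
up to null sets, for every minimizer $\chi$ of $E$.

Second, consider the constant image $u_0=\frac12(c_1+c_2)$, for which $\theta_1=\theta_2=\frac12w_0$. Both $\chi\equiv0$ and $\chi\equiv1$ minimize $E$, while $u\equiv\frac12$. Hence, a minimizer need not coincide with $\chi_{[u>\frac12]}$. The proof in the arXiv version of \cite{BeEfRu17} treats that particular minimizer, and \eqref{eq:sandwich} is what extends it to the others. The proof above needs no such distinction. The same example shows that \eqref{eq:main} is sharp. For $\chi\equiv0$, $q\equiv0$ and $v\equiv\frac12+\delta$ with $0<\delta<\frac12$, we have $\err_u^2[v,q]=\delta^2\Leb(\Omega)$ and $\area[v,\eta]=0$ for $\eta<\delta$. Letting $\eta\uparrow\delta$, we see that both sides equal $\Leb(\Omega)$.

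\section{Conclusions}
For fixed, distinct intensities, the area mismatch estimate for the binary Mumford-Shah model follows from weak duality and the single inequality \eqref{eq:key}. That inequality uses only the triangle inequality for the total variation, the coarea formula and the minimality of $\chi$. The existence of a relaxed minimizer, its optimality condition, the thresholding theorem and the $L^2$-estimate for the relaxed problem play no role in the proof.

\end{document}
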